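\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Pl}[1]{\mathsf{P}_{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Lo}{\mathsf{L}}

\title{Zero-sum turn games with learning opponents:\\
security requires exponential computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the computation needed to secure policies for a zero-sum
turn game against an opponent that learns by playing against them. We
construct deterministic games with $b\ge4$ actions and $H$ moves in which
tabular $Q$-learning defeats, in $O(bH^2\log H)$ episodes, the pure policies
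produced by \emph{any} training algorithm that simulates far fewer than
$\rho^H$ episodes, where $\rho=(\sqrt{2b+3}-1)/2$. The training algorithm may
know the opponent, choose the security level that it claims, and search during
play. One-step rollouts do the same in $bH$ episodes, and a sampled version
also defeats randomized policies. Against one-step rollouts the exponent is
tight as $b$ grows, since $O(b^{H/2+1})$ episodes give protection in every
alternating game. The same bounds hold for finding a pair of pure policies that
cannot be improved by changing one move. Under cryptographic assumptions, a
super-polynomial gap between attack and defense remains when the rules of the
game are public.
\end{abstract}

\section{Introduction}\label{sec:intro}

Programs trained by self-play outperform the best human players at Go, and yet
they lose to much weaker programs trained only to exploit
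them~\cite{wang2023}. Retraining can remove a known exploit, but none of the
defenses tested in~\cite{tseng2025} withstood a freshly trained attacker. We
ask whether a better training algorithm could always close this gap.

Anderson, Darken, and Hespanha~\cite{anderson2025} examined the difficulty for
$Q$-learning in turn games. When training stops before the state-space has been
explored, an opponent can lead the game to unexplored states, and the security
level indicated by the $Q$-function no longer holds. Their opponent-informed
exploration restores this level against sets of policies that are fixed in
advance. This leaves open the threat that motivates their work: an opponent
that \emph{discovers} its policy after training has ended.

We formulate this problem in Section~\ref{sec:games} on terms that favor the
defense. The opponent is a textbook algorithm with no information about the
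game. The training algorithm can run this opponent as often as its budget
allows and copy every move that it discovers. Moreover, it need not find the
value of the game, but only some level that both of its policies can defend.
Hiding a winning line therefore gives no lower bound by itself, because a line
that the opponent cannot find can be ignored.

Our main result, in Section~\ref{sec:lower}, is that protection nevertheless
requires a number of episodes exponential in the length of the game, against
opponents that use polynomially many. For example, with $11$ actions and $100$
moves, there is a distribution over games for which any pair of pure policies
trained for $10^{28}$ episodes is defeated, with probability above $99\%$, by
an opponent that practices for $550$ episodes against each of them. This
includes the policy for the player who wins the game under optimal play.

The games use a scoring rule introduced in Section~\ref{sec:blunder}: the later
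the loser's last mistake, the less it pays. A learner can follow this signal to
a win once it has seen a single episode that contains a mistake. The defense
must therefore produce an episode without mistakes, and we show that the same
signal is of little help in doing so.

In Section~\ref{sec:upper} we give an algorithm that protects against one-step
rollouts in every alternating game, using about the square root of the number
of states, which matches the exponent of the lower bound for large action sets.
In Section~\ref{sec:rules} we show that the problem remains hard when the
training algorithm is handed the rules of the game. All lower bounds concern
constructed games and make no claim about a particular game such as Go.

\subsection{Related work}

The cost of \emph{solving a game tree} is classical~\cite{knuth1975,saks1986},
and certificates of equilibria that cover only part of a game were studied
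in~\cite{zhang2020}. These results concern security against all opponents. We
borrow the random trees of~\cite{saks1986}, and our induction over subtrees is
in the spirit of~\cite{jayram2003}. Their bounds do not apply here, because our
returns disclose who wins from interior states and because the value of the
game need not be found.

\emph{Training against exploiters} underlies policy-space response
oracles~\cite{lanctot2017} and league training~\cite{vinyals2019}. Exponential
lower bounds for one such method, the double oracle algorithm, appear
in~\cite{zhang2024} for games with simultaneous moves. The closest bound that
holds for all algorithms is that of~\cite{hazan2016}, which builds
on~\cite{aldous1983} to show that solving an $N\times N$ matrix game with
best-response oracles takes time $\tilde\Theta(\sqrt N)$. Equilibria of
sequential games relative to given improvement procedures were studied as
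search problems in~\cite{pudlak2012}. In these last two works the responses
come from oracles or programs supplied with the instance. Here they are found
by fixed learning algorithms from observed returns.

For \emph{continuous min-max problems}, even local solutions can require
exponentially many queries~\cite{daskalakis2021,bernasconi2026}. We obtain a
discrete counterpart in games that always have pure saddle-points.

\section{Turn games with learning opponents}\label{sec:games}

We consider deterministic games with action set $\cA=\{1,\dots,b\}$ that last
$H\ge2$ moves. A state is the string of actions chosen so far, and $sa$ denotes
the state reached from $s$ by the action $a$. The strings shorter than $H$ are
partitioned into the sets $\cS_1$ and $\cS_2$ at which the players $\Pl1$ and
$\Pl2$ move. The game is \emph{alternating} if $\cS_1$ consists of the strings
of even length.

A string $z$ of length $H$ is a \emph{play}. We write $z_t$ for its prefix of
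length $t$, so that move $t$ leads from $z_{t-1}$ to $z_t$. The \emph{returns}
of the two players are $J_1(z)=J(z)$ and $J_2(z)=-J(z)$. A policy for $\Pl i$
assigns to every state in $\cS_i$ an action (a \emph{pure} policy) or a
distribution over actions (a \emph{randomized} policy). Since states are
histories, these policies may depend on the whole past of the current play.

\subsection{Trainers}

A \emph{query} reveals $J(z)$ for one play $z$. Only $J$ is unknown, so a query
is as informative as an episode simulated from any state. A \emph{trainer} is a
randomized algorithm, with unlimited computing power, that makes queries
adaptively and outputs a pair of policies $(\pi_1,\pi_2)$. The policies may be
programs that make further queries to select each action, as in tree search,
but they do not change after training. The trainer has \emph{budget} $K$ if the
queries made in training, together with those made by the policies along any
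one play, number at most $K$.

\subsection{Learning opponents}

An opponent takes the role of $\Pl i$, practices against a policy $\pi$ of the
other player, and produces one \emph{final play} $z$ against $\pi$. It
\emph{defeats} $\pi$ if $J_i(z)>0$. We use two opponents. Both break ties in
favor of the smallest action.

The \emph{$Q$-learning opponent}~\cite{watkins1992} keeps a table $Q(s,a)$,
$s\in\cS_i$, $a\in\cA$, initialized to a constant smaller than every return. At
each of its moves it selects a uniformly random action with probability $1/H$,
and otherwise maximizes $Q(s,\cdot)$. After an episode with play $z$, it
updates the pairs $(s,a)$ that it used, from last to first, by
\begin{equation}\label{eq:update}
  Q(s,a)\leftarrow\max_{a'\in\cA}Q(s',a'),
\end{equation}
where $s'$ is the next state of the episode in $\cS_i$, and by
$Q(s,a)\leftarrow J_i(z)$ if there is none. Its final play is greedy with
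respect to $Q$.

The \emph{rollout opponent}~\cite{tesauro1996,bertsekas1997} builds its final
play move by move. A \emph{rollout} from a state is a continuation in which
$\Pl i$ always takes action $1$ and the other player follows $\pi$. At
$s\in\cS_i$, the opponent performs one rollout from each $sa$ and takes the
action with the largest return $J_i$. When $\pi$ is pure, every prefix can be
replayed, so this takes at most $bH$ ordinary episodes.

Against randomized policies we let the rollout opponent restart the game at
$sa$ and draw $k$ independent rollouts. It sorts the $k$ returns of each action
from worst to best and takes the action whose list is lexicographically
largest. For $k=1$ this is the previous rule.

\subsection{Protection and local saddle-points}

The policies $(\pi_1,\pi_2)$ are \emph{protected at level $v$} against an
opponent if its final plays $z$ against $\pi_1$ and $z'$ against $\pi_2$
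satisfy
\begin{equation}\label{eq:protected}
  J(z')\le v\le J(z).
\end{equation}
This is the restricted security of~\cite{anderson2025}, with a learner in place
of the fixed sets of policies. A pure saddle-point is protected against every
opponent, with $v$ equal to the value of the game, but
\eqref{eq:protected} allows any $v$.

A pair of pure policies is a \emph{local saddle-point} if neither player can
increase its return by changing its policy at a single state. With one player,
the rollout procedure finds such a policy with $bH$ queries.

\section{Last-blunder scoring}\label{sec:blunder}

Consider first a game in which each play simply has a winner. The \emph{holder}
of a state is the player who can force a win from it. A move is a
\emph{blunder} if it changes the holder. When the player to move does not hold
the state, it holds none of its successors. A blunder is therefore always made
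by the holder, who could have avoided it.

Let $\tau(z)$ be the index of the last blunder in the play $z$. If there is
none, we set $\tau(z)=0$ and call $z$ \emph{clean}. Given a strictly decreasing
function $w:\{0,\dots,H\}\to(0,\infty)$, \emph{last-blunder scoring} assigns
the returns
\begin{equation}\label{eq:score}
  J_i(z)=\begin{cases}
    \phantom{-}w(\tau(z)) & \text{if $\Pl i$ wins $z$},\\
    -w(\tau(z)) & \text{if $\Pl i$ loses $z$}.
  \end{cases}
\end{equation}
This does not change who wins any play. Unless stated otherwise we take
$w(t)=2-t/H$, so that $1\le|J|\le2$.

\begin{lemma}[Exploitation]\label{lem:attack}
Consider a game with last-blunder scoring, an opponent $\Pl i$, a policy $\pi$
for the other player, and $\delta\in(0,1)$.
\begin{enumerate}
\item The play of every local saddle-point is clean.
\item If $\pi$ is pure, the $Q$-learning opponent with
\begin{equation}\label{eq:M}
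  M=1+H\lceil e\,bH\ln(H/\delta)\rceil
\end{equation}
episodes defeats $\pi$ with probability at least $1-p_Q-\delta$, where $p_Q$ is
the probability that its first episode is clean and lost by $\Pl i$.
\item Let $p_R$ be the probability that a rollout from the initial state is
clean and lost by $\Pl i$. If $\pi$ is pure, the rollout opponent with $k=1$
defeats $\pi$ with probability at least $1-p_R$. For any $\pi$, the rollout
opponent with $k\ge bH^2/\delta^2$ does so with probability at least
$1-p_R-\delta$.
\end{enumerate}
\end{lemma}

The lemma asks for just one blunder, by either player. Its first two parts rest
on the following observation.

\begin{proposition}\label{prop:improve}
Suppose that $\Pl i$ loses $z$ and that $t=\tau(z)\ge1$. Then
$z_{t-1}\in\cS_i$, and there is an action $a^*$ such that $J_i(z')>J_i(z)$ for
every play $z'$ through $z_{t-1}a^*$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:improve}]
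The holder does not change after move $t$, so $z_t$ is held by the winner and
$z_{t-1}$ by $\Pl i$. Hence $\Pl i$ made this blunder, and it holds some
successor $z_{t-1}a^*$. A play through that successor is either won by $\Pl i$
or contains a blunder after move $t$. In both cases its return exceeds $-w(t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:attack}]
1) If the play is not clean, its loser gains by switching to the action $a^*$
of Proposition~\ref{prop:improve}.

2) Since $\pi$ is pure, all episodes that use $(s,a)$ coincide until the next
state in $\cS_i$, or until the end. By induction on the
updates~\eqref{eq:update}, after each episode $Q(s,a)$ equals the best return
among the episodes that have used $(s,a)$, and it keeps its initial value if
there are none. The greedy play is therefore a best play seen so far.

Suppose that the first episode is not a clean loss. A clean loss has the lowest
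possible return, so the greedy play is never one. Whenever the greedy play $z$
is lost, Proposition~\ref{prop:improve} thus applies to it. The next episode
follows $z$ up to $z_{\tau(z)-1}$ and then takes $a^*$ with probability at
least
\[
  \Big(1-\frac1H\Big)^{H-1}\frac1{bH}\ge\frac1{e\,bH},
\]
in which case the best return strictly increases. Each increase either produces
a win or raises $\tau$, so $H$ increases produce a win. Divide the remaining
$M-1$ episodes into $H$ equal batches. A batch that starts with a lost greedy
play brings no increase with probability at most $\delta/H$, and a union bound
gives the claim.

3) Call a play through a state $s$ of length $d$ \emph{bad for $s$} if $\Pl i$
loses it and $\tau\le d$. Let $p(s)$ be the probability that a rollout from $s$
is bad for $s$. Then $p$ equals $p_R$ at the initial state, vanishes at states
held by $\Pl i$, and on plays is the indicator that $\Pl i$ lost. We bound its
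growth along the final play.

Suppose that the other player moves at $s$. If $\Pl i$ holds $s$, it holds all
successors and $p$ remains zero. Otherwise, a play through $sa$ is bad for $s$
exactly when it is bad for $sa$. In both cases the move leaves $p$ unchanged in
expectation.

Suppose now that $s\in\cS_i$. Some action $a^\circ$ satisfies
$p(sa^\circ)\le p(s)$: a winning action if $\Pl i$ holds $s$, and action $1$
otherwise. All plays that are bad for some successor of $s$ have the same value
of $\tau$. This value is $d+1$ if $\Pl i$ holds $s$, and otherwise it is the
index of the last blunder within $s$, or zero. Every other play through $s$ is
won by $\Pl i$ or has $\tau\ge d+2$, and so has a strictly larger return.
Consequently, the opponent takes an action $\hat a$ that minimizes the fraction
$f_a$ of rollouts from $sa$ that are bad for $sa$. With
$\Delta=\max_a|f_a-p(sa)|$, we obtain
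\[
  p(s\hat a)\le f_{\hat a}+\Delta\le f_{a^\circ}+\Delta\le p(s)+2\Delta .
\]
If $\pi$ is pure, then $\Delta=0$. In general $\E[\Delta^2]\le b/(4k)$, so that
$2\E[\Delta]\le\delta/H$. Summing over at most $H$ moves bounds the probability
of losing by $p_R$ and $p_R+\delta$, respectively.
\end{proof}

\section{The cost of protection}\label{sec:lower}

We can now state the main result. Let
\begin{equation}\label{eq:rho}
  \rho=\frac{\sqrt{2b+3}-1}{2},\qquad\text{so that}\quad
  \rho^2+\rho=\frac{b+1}{2}.
\end{equation}
Note that $\rho\ge\sqrt b/2$, and that $\rho>1$ for $b\ge4$.

\begin{theorem}[Exponential cost of protection]\label{thm:lower}
For all $b\ge4$ and $H\ge2$ there is a distribution over alternating games with
$1\le|J|\le2$ for which the following holds. Consider any trainer with budget
$K$, let $\delta\in(0,1)$, and set $\eta=(K+1)\rho^{-H}$.
\begin{enumerate}
\item If the trainer outputs pure policies, then
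  \begin{itemize}
  \item the $Q$-learning opponent with the $M$ episodes in~\eqref{eq:M} defeats
  both of them with probability at least $1-\eta-2\delta$;
  \item the rollout opponent with $k=1$ defeats both of them with probability
  at least $1-\eta$;
  \item they form a local saddle-point with probability at most $\eta$.
  \end{itemize}
\item If it outputs randomized policies, the rollout opponent with
$k=\lceil bH^2/\delta^2\rceil$ defeats both of them with probability at least
$1-\eta-2\delta$.
\end{enumerate}
\end{theorem}

When both policies are defeated, one of the inequalities
in~\eqref{eq:protected} fails by at least $1$, whatever level $v$ is claimed.
The probabilities include the draw of the game, so for each trainer each
conclusion also holds for some fixed game. The theorem covers opponent-informed
exploration, iterated adversarial training, and any representation of the
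$Q$-function, provided that the queries used to build or run the training
opponents count towards $K$. The example in the introduction corresponds to
$b=11$, for which $\rho=2$.

\subsection{The games}

In an alternating game, label a state $\W$ if it is held by the player whose
turn it is, and $\Lo$ otherwise. At a play, we regard the turn as belonging to
the player who did not make the last move. A labeling of the complete $b$-ary
tree arises in this way exactly when the interior nodes labeled $\W$ are those
with a child labeled $\Lo$. The blunders are the moves between two nodes
labeled $\W$.

We define a random pair $(X,Y)$ of labeled trees of height $h$, which we call
\emph{twins}. The root of $X$ is labeled $\W$ and that of $Y$ is labeled $\Lo$.
For $h=0$ there is nothing more to specify. For $h\ge1$, draw $b$ independent
pairs of twins $(X_c,Y_c)$, $c\in\cA$, of height $h-1$, and an independent
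uniform action $c^*$. The subtrees of $Y$ are $X_1,\dots,X_b$. The subtrees of
$X$ are the same, except that $X_{c^*}$ is replaced by $Y_{c^*}$.

The game in Theorem~\ref{thm:lower} is the tree $X$ of height $H$ with
last-blunder scoring. Its initial state is held by $\Pl1$.

The \emph{answer} of a leaf in a labeled tree of height $h$ is the pair
$(x,\ell)$, where $x$ is the label of the leaf and $\ell$ is the number of
moves after the last blunder on its path. For a clean leaf we set $\ell=h$. At
height $H$ the answer determines the return. A \emph{searcher} is a randomized
procedure that adaptively queries the answers of leaves and halts after a
bounded number of queries, whatever answers it receives.

\begin{lemma}[Clean plays are hard to find]\label{lem:search}
Let $b\ge4$. A searcher that makes at most $K$ queries to the tree $X$ of
height $H$ queries a clean leaf with probability at most $K\rho^{-H}$.
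\end{lemma}

\subsection{Proof of the lower bound}

We say that a leaf \emph{separates} a pair of twins if its answers in the two
trees differ. We use three facts.
\begin{enumerate}
\item[(F1)] A leaf that is clean in $X$ or in $Y$ separates $(X,Y)$. Indeed,
labels alternate along a clean path, so a clean answer determines the label of
the root.
\item[(F2)] Consider a leaf below the child $c$ of the root, with answer
$(x,\ell)$ in that subtree. Its answer in the whole tree is $(x,h)$ if
$\ell=h-1$ and the move to $c$ is not a blunder. Otherwise it is $(x,\ell)$.
\item[(F3)] A leaf below $c\ne c^*$ separates $(X,Y)$ exactly when it is clean
in $X_c$. A leaf below $c^*$ separates $(X,Y)$ exactly when it separates
$(X_{c^*},Y_{c^*})$. This follows from (F2), because the move to $c\ne c^*$ is
a blunder in $X$ only, and the move to $c^*$ is a blunder in neither tree.
\end{enumerate}

Let $\sigma_h$ and $\gamma_h$ be the smallest constants such that every
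searcher on the tree $X$ of height $h$ satisfies
\begin{align}
  \Pr(\text{it queries a separating leaf})
    &\le\sigma_h\,\E[T_{\rm sep}],\label{eq:sigma}\\
  \Pr(\text{it queries a clean leaf})
    &\le\gamma_h\,\E[T_{\rm cl}].\label{eq:gamma}
\end{align}
Here $T_{\rm sep}$ and $T_{\rm cl}$ count the queries up to and including the
first separating leaf and the first clean leaf, respectively, or all queries if
there is no such leaf. Clearly $\sigma_h,\gamma_h\le1$.

The next proposition shows that hiding one pair of twins among $b$ pairs
multiplies the rate of success by at most
\[
  \beta=\frac{2}{b+1}.
\]

\begin{proposition}\label{prop:hidden}
Let $(X_c,Y_c)$, $c\in\cA$, be independent twins of height $h$, and let $c^*$
be uniform on $\cA$ and independent of everything else. Consider a searcher
that can query all of $X_1,\dots,X_b$. Let $T$ count its queries up to and
including the first one that separates $(X_{c^*},Y_{c^*})$, or all queries if
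there is none. The probability that it makes such a query is at most
$\beta\sigma_h\E[T]$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
Let $n$ be the total number of queries, $r_q$ the number of pairs separated
before query $q$, and $R$ the number of pairs separated at the end. The run and
the twins are independent of $c^*$. Hence the probability in question is
$\E[R]/b$, and
\begin{equation}\label{eq:T}
  \E[T]=\E\sum_{q=1}^n\Big(1-\frac{r_q}{b}\Big).
\end{equation}
Fix $j,c\in\{1,\dots,b\}$. A searcher for $X_c$ alone can generate the other
pairs itself, simulate the given searcher, and halt as soon as $j$ of those
other pairs have been separated. It separates $(X_c,Y_c)$ exactly when this
pair is among the first $j$ to be separated. Each query $q$ counted in its
$T_{\rm sep}$ is a query to $X_c$ with $r_q<j$. Applying~\eqref{eq:sigma} and
summing over $c$ gives
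\[
  \E[\min(R,j)]\le\sigma_h\,\E\big[\#\{q\le n:r_q<j\}\big].
\]
We now sum over $j$. Since $\min(R,j)\ge Rj/b$, we get
\[
  \frac{b+1}{2}\,\E[R]\le\sigma_h\,\E\sum_{q=1}^n(b-r_q)
  =b\,\sigma_h\,\E[T],
\]
where the equality is~\eqref{eq:T}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
We show that, for $h\ge1$,
\begin{equation}\label{eq:recursion}
  \gamma_h\le\beta\sigma_{h-1},\qquad
  \sigma_h\le\beta\sigma_{h-1}+\gamma_{h-1}.
\end{equation}
Fix a searcher on $X$. Its \emph{simulated run} uses the same randomness, but a
leaf below $c$ receives its answer in $X_c$, even when $c=c^*$. This run does
not depend on $c^*$. By (F2), the simulated answers below $c\ne c^*$ are the
true ones. If a leaf below $c^*$ does not separate $(X_{c^*},Y_{c^*})$, it has
the same answer in both of these trees, and this answer is not clean by (F1).
By (F2), it is again the true one. The true and simulated runs therefore make
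the same queries up to and including the first one that separates
$(X_{c^*},Y_{c^*})$.

A clean leaf of $X$ lies below $c^*$ and is clean in $Y_{c^*}$, so it separates
$(X_{c^*},Y_{c^*})$. Apply Proposition~\ref{prop:hidden} to the simulated run.
Its event contains the event in~\eqref{eq:gamma}, and its count satisfies
$T\le T_{\rm cl}$. This proves the first inequality in~\eqref{eq:recursion}.

For the second, we distinguish two cases for the first query that separates
$(X,Y)$.

To treat the case in which it lies below $c^*$, halt the simulated run at its
first clean answer. By (F1) and (F3), a query with such an answer separates
$(X,Y)$. For this halted run, the event in Proposition~\ref{prop:hidden} is
exactly the present case, and $T=T_{\rm sep}$. This case thus has probability
at most $\beta\sigma_{h-1}\E[T_{\rm sep}]$.

In the other case, the query lies below some $c\ne c^*$ and is clean in $X_c$.
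Condition on $c^*$ and fix $c\ne c^*$. A searcher for $X_c$ can generate the
other pairs, reproduce the true run, and halt at the first query that separates
$(X,Y)$, which it can recognize by (F3). By~\eqref{eq:gamma}, this query lies
below $c$ with conditional probability at most $\gamma_{h-1}\E[T_c\mid c^*]$,
where $T_c$ is the number of queries below $c$ among the first $T_{\rm sep}$.
Summing over $c$ and averaging over $c^*$ bounds the probability of this case
by $\gamma_{h-1}\E[T_{\rm sep}]$. This proves~\eqref{eq:recursion}.

It follows that $\sigma_h\le\beta(\sigma_{h-1}+\sigma_{h-2})$ for $h\ge2$.
By~\eqref{eq:rho} we have $\beta(\rho+\rho^2)=1$. Since
$\sigma_0,\sigma_1\le1\le\rho$, induction gives $\sigma_h\le\rho^{1-h}$. Hence
$\gamma_H\le\beta\rho^{2-H}\le\rho^{-H}$, and the lemma follows
from~\eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every clean play is won by $\Pl1$. For an opponent that faces $\pi_2$, we thus
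have $p_Q=p_R=0$ in Lemma~\ref{lem:attack}.

Now consider any one of the following plays: the play of $(\pi_1,\pi_2)$, the
first episode of the $Q$-learning opponent against $\pi_1$, or a rollout
against $\pi_1$ from the initial state. In the last two, the opponent's moves
require no queries. A searcher can therefore run the trainer, generate this
play, and query it, with at most $K+1$ queries in total. By
Lemma~\ref{lem:search}, the play is clean with probability at most $\eta$. In
particular, the averages of $p_Q$ and $p_R$ against $\pi_1$, over the game and
the training, are at most $\eta$. Each claim now follows from
Lemma~\ref{lem:attack} and a union bound over the two policies.
\end{proof}

\begin{remark}[Initialization]
The $Q$-learning opponent can use the zero initialization and the single table
of~\cite{anderson2025}. Pay the mover a reward of $6$ at every move but the
last, and $3$ plus its own return at the last move. The net reward still to be
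collected by the mover is then always $3$ plus its return, which is positive,
so untried actions never attain the maximum at a visited state. The update
$Q(s,a)\leftarrow r-\max_{a'}Q(sa,a')$, applied backwards along each episode
with $Q=0$ at the end of the game, reproduces~\eqref{eq:update} shifted by $3$.
This is an instance of the equivalence between reward shaping and
initialization~\cite{wiewiora2003}.
\end{remark}

\begin{remark}[Discounting]
Graded returns can arise from discounting alone. Pay only $\pm1$ for a win or a
loss, but append $\tau(z)$ forced moves to each play $z$. A discount factor
$\lambda\in(0,1)$ then produces~\eqref{eq:score} with $w(t)$ proportional to
$\lambda^t$. Lemmas~\ref{lem:attack} and~\ref{lem:search} do not depend on the
choice of $w$, so opponents that compare discounted returns win with the
probabilities in Theorem~\ref{thm:lower}.
\end{remark}

\section{Protection against rollouts}\label{sec:upper}

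Determining the winner of an alternating game can take on the order of
$(b/2)^H$ queries or more~\cite{saks1986}. The following result shows that
protection against rollouts is much cheaper for large $b$.

\begin{theorem}[Square-root protection]\label{thm:upper}
For $b\ge2$, there is a deterministic trainer with budget $4b^{H/2+1}$ that, in
every alternating game, outputs a local saddle-point and a level $v$ at which
it is protected against the rollout opponent.
\end{theorem}

With $N=b^H$ plays, Theorems~\ref{thm:lower} and~\ref{thm:upper} place the
worst-case cost of either task between $\Omega(2^{-H}\sqrt N)$ and
$4b\sqrt N$. This is $N^{1/2\pm o(1)}$ as $b$ and $H$ grow. The trainer makes
every action but one look as unattractive to the opponent as possible, and thus
leads it along a play chosen in advance.

\begin{proof}
Let $U(s)$ be the largest value of $J$ over the plays through $s$ in which
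$\Pl2$ takes action $1$ from $s$ onward. Let $L(s)$ be the smallest value of
$J$ over those in which $\Pl1$ does so. Construct a play $z^*$ from the initial
state by taking the first minimizer of $U(sa)$ at $s\in\cS_2$ and the first
maximizer of $L(sa)$ at $s\in\cS_1$. Set $v=J(z^*)$. With $h$ moves remaining,
each successor requires $b^{\lfloor h/2\rfloor}$ queries, for a total of
\[
  \sum_{h=1}^H b^{1+\lfloor h/2\rfloor}\le4b^{H/2+1}.
\]

Both policies follow $z^*$ at its states. For each state $s$ on $z^*$ and each
action $a$ that leaves $z^*$, they follow from $sa$ a play that attains $U(sa)$
if $s\in\cS_2$, and one that attains $L(sa)$ if $s\in\cS_1$. These
continuations lie in disjoint subtrees. Everywhere else the policies take
action $1$.

Let the rollout opponent face $\pi_1$ at a state $s\in\cS_2$ on $z^*$, where
$z^*$ takes the action $a^*$. For $a\ne a^*$, the rollout from $sa$ has
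$J=U(sa)$. The rollout from $sa^*$ has $J\le U(sa^*)$, by the definition of
$U$. Since $a^*$ is the first minimizer of $U(sa)$, the opponent takes $a^*$.
Its final play is therefore $z^*$. By symmetry the same is true against
$\pi_2$, and~\eqref{eq:protected} holds with equality.

Finally, $U$ does not increase along $z^*$, because $U(s)=\max_aU(sa)$ for
$s\in\cS_1$ and $U(s)=U(s1)\ge\min_aU(sa)$ for $s\in\cS_2$. Thus $U\ge v$ on
$z^*$. If $\Pl2$ changes its action from $a^*$ to $a$ at one state $s$ on
$z^*$, the new play has $J=U(sa)\ge U(sa^*)\ge v$. A change at any other state
has no effect. The argument for $\Pl1$ is symmetric, so the pair is a local
saddle-point.
\end{proof}

These policies are described by at most $bH$ plays, and their protection can be
checked with $2bH$ episodes. The lower bound is therefore caused by the search
for a solution and not by its size. It also depends on the opponent being able
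to tell losses apart.

\begin{proposition}[Coarse returns]\label{prop:coarse}
If $J$ is known to take at most $D$ values, then $(bH)^{2D-2}$ queries suffice
to find pure policies that are protected against the rollout opponent.
\end{proposition}

\begin{proof}
Against a pure policy, the rollout of action $1$ at each decision after the
first is the rollout that the opponent selected at its previous decision. The
opponent takes another action only to strictly improve on action $1$, and hence
at most $D-1$ times. Consider the game in which each player may depart from
action $1$ at most $D-1$ times. It has at most $(bH)^{2D-2}$ plays. Query them
all, compute a pure saddle-point by backward induction, and extend it by action
$1$ to the remaining states. Both final plays belong to the restricted game, so
\eqref{eq:protected} holds with its value.
\end{proof}

The games of Theorem~\ref{thm:lower} have $J=(-1)^\tau w(\tau)$, which takes at
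most $H+1$ values. An exponential dependence on $D$ is thus unavoidable.

\section{Games with known rules}\label{sec:rules}

A trainer that can read the code of the simulator is not limited to queries. To
treat this case we use the \emph{sink-of-verifiable-line} (SVL)
problem~\cite{bitansky2015}. An instance consists of a string
$x_1\in\{0,1\}^n$, an integer $1\le T\le2^n$, and Boolean circuits $F$ and $V$.
With $x_{m+1}=F(x_m)$, it is promised that $V(x,m)=1$ exactly when $x=x_m$, for
all $m\le T$. The goal is to find $x_T$.

It is shown in~\cite{bitansky2015} that if sub-exponentially secure
indistinguishability obfuscation and injective one-way functions exist, then
there is an efficiently samplable distribution of instances on which every
polynomial-time algorithm succeeds with negligible probability.

\begin{theorem}[Known rules]\label{thm:rules}
From an SVL instance with $n\ge2$, one can construct in polynomial time
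circuits that compute the player to move and the return of a turn game with
$b=2$, $H=n^2$, and $1\le|J|\le2$, with the following property. For every
polynomial-time trainer that receives these circuits and outputs
polynomial-time policies, there is a polynomial-time algorithm for SVL such
that all conclusions of Theorem~\ref{thm:lower} hold with $\eta$ equal to its
probability of success.
\end{theorem}

Under the assumptions above, $\eta$ is negligible for every such trainer. In
these games a player makes many moves in a row.

\begin{proof}
Write $y_m=x_{\min(m+1,T)}$ for $0\le m<2^n$, and identify the two actions with
bits. The game keeps a counter $m$, initially $0$, and a \emph{leader},
initially $\Pl1$. It has $n$ rounds, numbered $d=n-1,\dots,0$. In round $d$,
the leader writes an $n$-bit string, one bit per move. If this string is
$y_{m+2^d}$, the counter increases by $2^d$. Otherwise the round \emph{fails}:
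the counter is unchanged and the other player becomes the leader. The leader
after the last round wins. The circuit $V$ determines the outcome of every
round, and hence the player to move and the winner.

At the start of a round, the leader can force a win by writing the correct
string in every remaining round. Within a round, the leader is therefore the
holder until it writes a wrong bit, and the other player is the holder
afterwards. The blunders are thus the first wrong bits of the failed rounds.

We use last-blunder scoring and must show that $\tau(z)$ can be computed
efficiently. If no round failed, then $\tau(z)=0$. Otherwise, let $d$ be the
last round that failed and $m$ the counter in that round. All later rounds
succeeded, so the final counter is
\[
  m+2^{d-1}+\dots+2^0=m+2^d-1.
\]
The string $y_{m+2^d-1}$ is therefore available: it is the last correct string
written in $z$, or $x_1$ if there is none. The string $y_{m+2^d}$ equals
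$F(y_{m+2^d-1})$ if $m+2^d<T$, and $y_{m+2^d-1}$ otherwise. Comparing it with
the string written in round $d$ gives $\tau(z)$.

In a clean play every round succeeds, and the last string written is
$y_{2^n-1}=x_T$. The algorithm for SVL builds the game, runs the trainer,
generates the three plays used in the proof of Theorem~\ref{thm:lower}, and
tests their last strings with $V$. It succeeds whenever one of them is clean,
so each is clean with probability at most $\eta$. Since $\Pl1$ holds the
initial state, the conclusions follow from Lemma~\ref{lem:attack} as before.
\end{proof}

\section{Conclusion}

This paper showed that, in deterministic zero-sum turn games, defending against
a simple learner can take exponentially more episodes than the learner uses,
regardless of the training algorithm. For one-step rollouts and for local
saddle-points, it determined the exponent of this cost for large action sets.
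Security against learners with limited computation must therefore rely on
further structure, such as coarse returns.

Three questions remain. Our upper bound does not cover the $Q$-learning
opponent, against which protection may cost more than the square root of the
number of states. Our attack on randomized policies restarts the game from
intermediate states, and we give no lower bound for such policies against
opponents that only play complete episodes. Finally, in games where different
histories lead to the same state, we do not know whether protection can require
exploring nearly the whole state-space.

\end{document}
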